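# Projection onto simplicial cones: lower bounds for Picard's method with arbitrary precomputed matrices and memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** After a scaling of $A$, Picard's method for the absolute value equation of a simplicial cone $A\mathbb R^m_+$ converges with factor $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$, where $\kappa$ bounds the condition number of $A^\top A$. We compare it with all stationary iterations that take the absolute value of one $m$-vector per step and are otherwise linear. Their memory may have any finite size, and their matrices may depend arbitrarily on the cone, though not on the point being projected. For every $\kappa>1$ and $m\ge2$, a single cone is constructed on which no such iteration has a factor below $\rho(1-c_\kappa\log m/m)$, even locally. If the $m$ absolute values may be taken one after another, as in projected SOR, a second cone forces a factor of at least $1-200/\sqrt\kappa$. In contrast, on the monotone nonnegative cone, long memory gives an arbitrarily small local factor at all nondegenerate points.

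## 1. Introduction

Projecting onto a simplicial cone is the geometric form of nonnegative least squares and of the symmetric positive definite linear complementarity problem. Often, as in isotonic regression, many points are projected onto the same cone, so any work that depends only on the cone can be done in advance.

Barrios, Ferreira and Németh [1] proposed two Picard iterations for this problem. Unlike the semi-smooth Newton method of [2], they use the same matrices at every step and for every point. For the monotone nonnegative cone, [1] even tabulates these matrices in closed form. It is natural to ask how much could be gained by precomputing better matrices, or by storing earlier iterates.

The second iteration of [1] is a modulus method (see [3]) and an instance of Peaceman–Rachford splitting. With the best scaling its factor is $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Giselsson and Boyd [4] showed that, for strongly convex composite problems, no step size or relaxation parameter improves this factor in the worst case.

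The more general lower bounds known to us restrict what a method may do with the data. In [5], and in the recent optimality theorem for Picard's iteration [6], the problem is seen only through an oracle. The bounds for stationary methods in [7, 8] restrict the coefficient matrices, or require one method to serve a whole class of problems. Such restrictions cannot be dropped for unconstrained quadratics, where a precomputed inverse solves the problem in one step.

In this paper we show that for cone projection the restrictions on the matrices can be dropped. The cone is fixed first and is completely known. Even so, on suitable cones, no stationary iteration with one vector absolute value per step improves $\rho$ by more than $O_\kappa(\log m/m)$, whatever its matrices and memory (Theorem 3). Taking the absolute values sequentially cannot improve the order $\sqrt\kappa$ (Theorem 4). The choice of cone matters: on the main example of [1], arbitrarily small local factors are attainable (Theorem 5).

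Several ideas are borrowed.

- Studying characteristic polynomials through their value at $1$ follows [7, 8]. The link between stabilizing several systems at once and omitted values of analytic functions is known in control theory [9].
- Truncating the logarithm of a zero-free polynomial is Barvinok's method [10].
- The degree and rank arguments, and the use of Walsh functions, come from query and communication complexity [11, 12, 13].
- Independence of the memory size comes from a theorem of Bloch–Cartan type (see [14, Ch. VIII] and [15]). We prove the quantitative version that we need.

The paper is organized as follows. Section 2 defines the iterations and describes their characteristic polynomials. Section 3 proves a growth estimate for holomorphic matrices with zero-free principal minors. Section 4 contains the lower bounds. Section 5 compares them with Picard's method and treats the monotone nonnegative cone. Section 6 lists some remaining questions.

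## 2. Preliminaries

Norms are Euclidean or spectral, and $x^+$, $x^-$, $|x|$ are taken componentwise. The canonical unit vectors are $e_i$, the open unit disc of $\mathbb C$ is $\mathbb D$, and $W_T$ is the principal submatrix of $W$ indexed by $T$. A *signature matrix* is a matrix $\Sigma=\operatorname{diag}(\sigma)$ with $\sigma\in\{\pm1\}^m$.

For a nonsingular $A\in\mathbb R^{m\times m}$ put
$$K=A\mathbb R^m_+,\qquad Q=A^\top A,\qquad C=(Q+I)^{-1}(Q-I),$$
and let $P_K$ be the projection onto $K$. Since $(I-C)Q=I+C$, we have
$$\det(I+C\Sigma)=\det(I-C)\det\Big(Q\tfrac{I+\Sigma}2+\tfrac{I-\Sigma}2\Big)=\det(I-C)\det Q_T,\tag{1}$$
where $T=\{i:\sigma_i=1\}$.

**Theorem 1** ([1, Lemma 3 and Theorem 4]). *For every $z\in\mathbb R^m$, the equation $Qu^+-u^-=A^\top z$ has a unique solution $u$, and $P_K(z)=Au^+$. Moreover $\|C\|<1$, and the iteration*
$$x_{k+1}=-C|x_k|+2(Q+I)^{-1}A^\top z\tag{2}$$
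*satisfies $\|x_{k+1}-u\|\le\|C\|\,\|x_k-u\|$.*

Throughout, $\kappa>1$ is fixed and $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. If $Q$ has condition number at most $\kappa$, multiplying $A$ by a positive scalar places the spectrum of $Q$ in $[\kappa^{-1/2},\kappa^{1/2}]$. Then $\|C\|\le\rho$.

The map $z\mapsto u$ is a bijection. We call $z$ *nondegenerate* if $u$ has no zero component.

**Definition 1.** A *sweep scheme* is an iteration
$$x_k=Ey_k+H|x_k|,\qquad y_{k+1}=My_k+N|x_k|+Bz,\tag{3}$$
with output $Ly_k$. Here $x_k\in\mathbb R^m$, $y_k\in\mathbb R^d$ with $d$ arbitrary, all matrices are real and independent of $k$ and $z$, and $H$ is strictly lower triangular. If $H=0$, it is a *Picard scheme*.

The scheme *projects onto $K$ with factor* $r\in(0,1)$ if, for every nondegenerate $z$, it has a fixed point $y(z)$ such that $Ly(z)=P_K(z)$ and
$$\|y_k-y(z)\|\le c_z\,r^k\,\|y_0-y(z)\|,\qquad k=0,1,\ldots,$$
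for some constant $c_z$ and all $y_0$ in some neighbourhood of $y(z)$.

**Remark 1.** The state $y_k$ can hold $z$, any finite number of earlier iterates, and their absolute values. Since $x^+=(x+|x|)/2$, both methods of [1] are Picard schemes. So are their variants with rescaled generators, fixed preconditioners, relaxation or constant momentum. Projected SOR in any fixed ordering is a sweep scheme. We require only local convergence, which makes the lower bounds stronger.

**Problem 1 (best factor on a given cone).** *Given $K$, find the infimum $r(K)$ of the factors of all Picard schemes that project onto $K$.*

For a scheme (3) and a signature matrix $\Sigma$, put $J_\sigma=M+N\Sigma(I-H\Sigma)^{-1}E$ and
$$p_\sigma(\zeta)=\det\begin{pmatrix}I-\zeta M&-\zeta N\Sigma\\-E&I-H\Sigma\end{pmatrix}=\det(I-\zeta J_\sigma).\tag{4}$$

Definition 1 does not prescribe the limit of $x_k$. The proof of the next lemma shows that this limit is $u$, up to relabelling and scaling.

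**Lemma 1.** *Let a sweep scheme project onto $K$ with factor $r$. After permuting the components of $x_k$ and changing some of their signs, the following hold for all $\sigma$:*

1. *$p_\sigma(0)=1$, and $p_\sigma$ has no zero in $|\zeta|<1/r$;*
2. *$p_\sigma(1)=c_0\det(I+C\Sigma)\prod_{i:\sigma_i=1}c_i$, with nonzero constants $c_0,\dots,c_m$ independent of $\sigma$.*

**Proof.** If $v^\top(I-M)=0$ and $v^\top N=0$, then $v^\top(y_k-y(z))$ does not depend on $k$, so local convergence forces $v=0$. Hence the linear system
$$(I-M)y-Nw=Bz,\qquad x-Ey-Hw=0\tag{5}$$
has full row rank in $(y,x,w)$. Its solutions $(y,x,w,z)$ form a space $\mathcal L$ of dimension $2m$.

Regard the fixed point $(y,x,|x|,z)\in\mathcal L$ as a function of $u\in(\mathbb R\setminus\{0\})^m$. Its components span a function space of dimension at most $2m$. This space contains the $2m$ linearly independent components of $u^+=A^{-1}Ly$ and $u^-=Qu^+-A^\top z$. Therefore the fixed point equals $\Lambda(u^+,u^-)$ for a linear map $\Lambda:\mathbb R^{2m}\to\mathcal L$. Every point $\Lambda(\xi,\eta)$ satisfies
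$$Ly=A\xi,\qquad A^\top z=Q\xi-\eta,$$
so $\Lambda$ is bijective.

For each $j$, consider $(w^j+x^j)/2$ and $(w^j-x^j)/2$ as linear forms in $(\xi,\eta)$. At all points $(u^+,u^-)$ they are nonnegative and their product is zero. Thus their coefficients are nonnegative, and there are two possibilities. Either one form vanishes identically, or the two forms are positive multiples of $\xi^i$ and $\eta^i$, in some order, for one index $i=i(j)$.

Suppose that some index $i$ is not of the form $i(j)$. Take $\xi=(1,\dots,1)^\top+tQ^{-1}e_i$ and $\eta=te_i$, with small $t\ge0$. Then $\Lambda(\xi,\eta)$ satisfies $w=|x|$, and its $z$ is nondegenerate and independent of $t$. This gives distinct fixed points tending to $y(z)$, contrary to local convergence.

Hence $j\mapsto i(j)$ is a permutation. After the relabelling,
$$(w+x)/2=D_1\xi,\qquad (w-x)/2=D_2\eta,$$
with positive diagonal matrices $D_1,D_2$. In particular, $x$ and $u$ have the same sign vector $\sigma$ at the fixed point. Near that point the iteration is affine with matrix $J_\sigma$, so $J_\sigma$ has spectral radius at most $r$. Every $\sigma$ occurs, and item 1 follows.

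For $z=0$ and a suitable matrix $Y$, system (5) has the same solutions as
$$y-Y(w+x)=0,\qquad QD_1^{-1}(w+x)/2-D_2^{-1}(w-x)/2=0.$$
Both systems have full row rank, so they differ by an invertible left factor. Substitute $w=\Sigma x$, take determinants and use (1) to obtain item 2. $\square$

From now on every scheme is relabelled as in Lemma 1. The matrix $H$ is then strictly lower triangular for some ordering of the indices.

## 3. A Schottky-type theorem for principal minors

The degree of $p_\sigma$ grows with the memory, so we need estimates that do not involve the degree. They will come from an algebraic relation among these polynomials.

Qualitative normality theorems of the following kind are due to Bloch and Cartan for linear relations [14, Ch. VIII], and to Yamanoi [15] for subvarieties of semi-abelian varieties. We need polynomial growth, and obtain it by adapting Borel's differentiation argument. Exponentials of vectors are taken componentwise.

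**Theorem 2.** *Let $\Phi=\sum_{\alpha\in\mathcal A}c_\alpha X^\alpha$ be a polynomial in $q$ variables and let $\mu\in(\mathbb C\setminus\{0\})^q$. Assume that*
$$t\mapsto\Phi(\mu_1e^{tv_1},\dots,\mu_qe^{tv_q})\ \text{ is not identically zero, for each } v\in\mathbb Z^q\setminus\{0\}.\tag{6}$$
*Then there are a neighbourhood $\mathcal U$ of $\mu$ and a constant $\gamma$ such that every holomorphic $f:\mathbb D\to\mathbb C^q$ with $\Phi(e^f)=0$ and $e^{f(0)}\in\mathcal U$ satisfies*
$$\|f(\zeta)-f(0)\|\le\gamma(1-|\zeta|)^{-\gamma},\qquad\zeta\in\mathbb D.$$

**Proof.** *Step 1: reduction.* Put $\Gamma(t)=\max_{|\zeta|\le t}\|f(\zeta)-f(0)\|$. It suffices to find an integer $\nu$ such that, whenever $\|e^{f(0)}-\mu\|<1/\nu$ and $1/2\le t<t'<1$,
$$\Gamma(t)\le\tau^\nu,\qquad\text{where }\ \tau=\log(1+\Gamma(t'))+\frac2{t'-t}.\tag{7}$$
Indeed, (7) implies $\Gamma(t)\le2^{-\nu-1}\Gamma(t')+c(t'-t)^{-\nu}$ with $c=c(\nu)$. For $1/2<R<1$, let $b$ be the maximum of $(R-t)^\nu\Gamma(t)$ on $[1/2,R]$. Taking $t'=(t+R)/2$ gives $b\le b/2+2^\nu c$. Letting $R\to1$ proves the theorem.

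Suppose that (7) fails for every $\nu$. We obtain sequences $f,t,t',\tau$, whose index $\nu$ we suppress, with $e^{f(0)}\to\mu$ and $\Gamma(t)>\tau^\nu$. In particular $\tau\to\infty$.

Call a real sequence *tame* if it is at most $\tau^j$ for some fixed $j$. Call it *wild* if, for every fixed $j$, it eventually exceeds $\tau^j$. Every sequence has a tame or a wild subsequence.

*Step 2: classes of exponents.* Put $f_\alpha=\sum_i\alpha_i(f^i-f^i(0))$, and let $D_\theta$ be the closed disc $|\zeta|\le t+\theta(t'-t)$. By a diagonal argument, we may assume that $\max_{D_\theta}|f_\alpha-f_\beta|$ is tame or wild for all $\alpha,\beta\in\mathcal A$ and all rational $\theta\in[0,1]$.

For each such $\theta$, tameness defines an equivalence relation on the finite set $\mathcal A$. Two values of $\theta$ give the same relation. Replace $t,t'$ by the two corresponding radii, redefine $D_\theta$ accordingly, and keep $\tau$. Now:

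- $\Gamma(t)$ is wild, $\Gamma(t')\le e^\tau$, and $1/(t'-t)=O(\tau)$;
- $\max_{D_1}|f_\alpha-f_\beta|$ is tame if $\alpha,\beta$ are equivalent;
- $\max_{D_0}|f_\alpha-f_\beta|$ is wild otherwise.

Call a sequence $g$ of holomorphic functions on $\mathbb D$ *moderate* if $\log\max_{D_\theta}|g|$ is tame for each fixed $\theta<1$. Moderate sequences form a ring, which is closed under differentiation by Cauchy's estimate. It contains every $f_\alpha$, and it contains $e^{f_\alpha-f_\beta}$ for equivalent $\alpha,\beta$.

Call $g$ *negligible* if $|g|\le e^{-\omega}$ on $|\zeta|\le e^{-j\tau}$, for some fixed $j\ge1$ and some wild $\omega$. Negligibility is preserved by sums, by differentiation and by multiplication by moderate sequences. It is also preserved by multiplication by $e^{\pm f_\alpha}$, because Schwarz's lemma bounds $f_\alpha$ on $|\zeta|\le e^{-\tau}$.

*Step 3: two estimates.* Let $g$ be moderate.

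(a) If $g$ is negligible, then $|g|\le e^{-\omega}$ on $D_{2/5}$ for some wild $\omega$. To see this, apply the three circles theorem with inner radius $e^{-j\tau}$ and outer disc $D_{3/5}$. The weight of the inner circle is at least a constant times $\tau^{-2}$.

(b) If $g$ is not negligible, then along a subsequence $\big|\log|g|\big|$ has a tame bound on the circles $|\zeta|=R$, for all $R$ in two thirds, by measure, of the interval between the radii of $D_{1/5}$ and $D_{2/5}$.

To prove (b), pass to a subsequence with points $|\zeta_0|\le e^{-\tau}$ at which $-\log|g(\zeta_0)|$ is tame. By the Poisson–Jensen formula on $D_{4/5}$, the number $Z$ of zeros of $g$ inside $D_{3/5}$ is tame. Divide $g$ by the Blaschke product of these zeros for the disc $D_{3/5}$, and call the quotient $g_0$. The function $\log(\max_{D_{3/5}}|g|)-\log|g_0|$ is nonnegative and harmonic inside $D_{3/5}$, and it is tame at $\zeta_0$. By Harnack's inequality it has a tame bound on $D_{2/5}$.

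The Blaschke factor of a zero $a$ has modulus at least $|\zeta-a|/2$. Discard the radii within $(t'-t)/(30Z)$ of the modulus of some zero. This removes at most a third of the interval, and (b) holds for the remaining radii.

*Step 4: Borel's argument.* We claim the following, along any subsequence. If $\alpha_1,\dots,\alpha_l$ are pairwise inequivalent, $g_1,\dots,g_l$ are moderate, and $\sum_i g_ie^{f_{\alpha_i}}$ is negligible, then every $g_i$ is negligible.

This is clear for $l=1$, and we use induction on $l$. Suppose that $g_1$ is not negligible, and pass to a subsequence as in (b). By (a), $g_1$ is still not negligible. With $\phi_i=f_{\alpha_i}-f_{\alpha_1}$, the sequence $F=g_1+\sum_{i\ge2}g_ie^{\phi_i}$ is negligible. Hence another coefficient, say $g_2$, is not negligible. Pass to a further subsequence on which (b) holds for $g_2$.

The sequence
$$g_1F'-g_1'F=\sum_{i\ge2}\big(g_1g_i'-g_1'g_i+\phi_i'g_1g_i\big)e^{\phi_i}$$
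is negligible. By induction, so is $\tilde g=g_1g_2'-g_1'g_2+\phi_2'g_1g_2$.

Choose a circle on which (b) holds for both $g_1$ and $g_2$. By (a), $\tilde g/(g_1g_2)\to0$ uniformly on this circle. This quotient is the logarithmic derivative of $e^{\phi_2}g_2/g_1$. Hence $\operatorname{Re}\phi_2$ has tame oscillation on the circle, and its mean value there is $\operatorname{Re}\phi_2(0)=0$. By the Borel–Carathéodory inequality, $\max_{D_0}|\phi_2|$ is tame. This contradicts the inequivalence of $\alpha_1$ and $\alpha_2$, and proves the claim.

*Step 5: conclusion.* Choose a representative $\alpha_J$ of each class $J$. Then
$$0=\Phi(e^f)=\sum_Jg_Je^{f_{\alpha_J}},\qquad g_J=\sum_{\alpha\in J}c_\alpha\,(e^{f(0)})^\alpha\, e^{f_\alpha-f_{\alpha_J}}.$$
Each $g_J$ is moderate, and hence negligible by Step 4. Thus $\sum_{\alpha\in J}c_\alpha\mu^\alpha=\lim g_J(0)=0$ for every class.

Since $\Gamma(t)$ is wild, the differences of equivalent exponents do not span $\mathbb Q^q$. A nonzero integer vector orthogonal to all of them violates (6). $\square$

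For a complex $4\times4$ matrix $W$ with nonzero diagonal entries, let $\mu(W)\in\mathbb C^{10}$ be the vector of *normalized minors*
$$\mu_T(W)=\frac{\det W_T}{\prod_{i\in T}w_{ii}},\qquad T\subset\{1,2,3,4\},\quad |T|\in\{2,3\}.$$
Relations among the principal minors of such matrices were studied by Lin and Sturmfels [16]. We need a relation that holds for all matrices and satisfies (6) at a symmetric one.

**Lemma 2.** *There is a polynomial $\Phi$ with $\Phi(\mu(W))=0$ for all $W$ as above, and with the following property. If $Q_0$ is real and symmetric with unit diagonal, and its six entries above the diagonal are algebraically independent over $\mathbb Q$, then (6) holds at $\mu=\mu(Q_0)$.*

**Proof.** In this proof $e$ denotes a pair and $T$ a triple. In the ten variables $X_e,X_T$, define
$$c_e=1-X_e,\qquad c_T=X_T+2-\sum_{e\subset T}X_e,\qquad\Delta_T=\frac{c_T^2}{\prod_{e\subset T}c_e}-4.$$

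Scaling rows does not change $\mu(W)$, so let $W$ have unit diagonal. Assume first that all its entries are nonzero. At $X=\mu(W)$, for $i<j<k$, we have $c_{ij}=w_{ij}w_{ji}$ and $c_{ijk}=w_{ij}w_{jk}w_{ki}+w_{ji}w_{kj}w_{ik}$. Therefore
$$\Delta_T=\lambda_T+\lambda_T^{-1}-2,\qquad\lambda_{ijk}=\frac{w_{ij}w_{jk}w_{ki}}{w_{ji}w_{kj}w_{ik}},\qquad\lambda_{123}\lambda_{134}=\lambda_{124}\lambda_{234}.$$

As a Laurent polynomial in four independent variables, $\prod_{\epsilon\in\{\pm1\}^4}\big(1-\prod_T\lambda_T^{\epsilon_T}\big)$ is invariant under each inversion $\lambda_T\mapsto\lambda_T^{-1}$. It therefore equals $\Psi(\Delta)$ for a polynomial $\Psi$ with integer coefficients. Let $\Phi$ be $\Psi(\Delta)$ multiplied by a power of $\prod_ec_e$ that clears the denominators. Then $\Phi(\mu(W))=0$, and by continuity this remains true when some off-diagonal entries vanish.

Writing $\lambda_T=\exp(\ell_T)$ shows that the lowest homogeneous part $\Psi_0$ of $\Psi$ satisfies
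$$\Psi_0\big((\ell_T^2)_T\big)=\prod_\epsilon\sum_T\epsilon_T\ell_T.$$
In particular, $\Psi_0$ does not vanish at any vector with exactly one nonzero component.

Let $a_e$ be the off-diagonal entries of $Q_0$, and put $\pi_T=\prod_{e\subset T}a_e$. At $\mu(Q_0)$ we have $c_e=a_e^2$, $c_T=2\pi_T$ and $\Delta_T=0$. Suppose that $\Phi$ vanishes along the curve in (6) for an integer vector $v$. Along that curve $\Delta_T=4t\delta_T+O(t^2)$, where
$$\delta_T=\frac{k_T-\sum_{e\subset T}(v_T-v_e)a_e^2}{\pi_T}+2v_T+\sum_{e\subset T}v_e(a_e^{-2}-1),\qquad k_T=v_T-\sum_{e\subset T}v_e.$$
Hence $\Psi_0(\delta)=0$. By algebraic independence, this identity holds for all nonzero values of the $a_e$.

Replace $a$ by $\varepsilon a$ and let $\varepsilon\to0$. This gives $\Psi_0\big((k_T/\pi_T)_T\big)=0$. Now fix $T$, take $a_e=1$ for $e\subset T$, and let the other three entries tend to infinity. We obtain $k_T=0$.

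Next take $a_{23}=R^2$, $a_{24}=a_{34}=R$, and the other entries equal to $1$. As $R\to\infty$, we have $\delta_{123}=-(v_{12}+v_{13})R^2+O(1)$, while the other $\delta_T$ are $O(R)$. Thus $v_{12}+v_{13}=0$. By symmetry, $v_e+v_{e'}=0$ for any two distinct pairs in a triple. Hence every $v_e$ is zero, and so is every $v_T$. $\square$

## 4. Lower bounds

### 4.1. Construction of the cones

Each cone has four generators to which Lemma 2 is applied. The remaining generators make the normalized minors of those four depend slightly, but in a complicated way, on the other signs.

Fix $Q_0$ as in Lemma 2, close to $I$. For small real $\theta$ put
$$C_\theta=(Q_0+I)^{-1}(Q_0-I)+\theta(e_1e_2^\top+e_2e_1^\top),$$
$$Q_\theta=(I-C_\theta)^{-1}(I+C_\theta),\qquad\ell(\theta)=\log\mu_{12}(Q_\theta).$$
We take $Q_0$ so close to $I$ that
$$\|C_0\|<\rho/2,\qquad\ell'(0)\ne0.\tag{8}$$
To see that the second condition can be met, write $\mu_{12}(Q_\theta)=1-\omega(\theta)^2$, where $\omega=q_{12}/\sqrt{q_{11}q_{22}}$ is formed from the entries of $Q_\theta$. Then $\omega(0)\ne0$, and $\omega'(0)\to2$ as $Q_0\to I$.

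Let $U$ be a symmetric matrix of order $m-4$ with $\|U\|\le1$, and let $a,b$ be orthonormal vectors in its kernel. Define
$$C=\begin{pmatrix}C_0&V^\top\\V&\rho U\end{pmatrix},\qquad V=\frac\rho2(ae_1^\top+be_2^\top),\qquad A=\big((I-C)^{-1}(I+C)\big)^{1/2}.\tag{9}$$
The space $\mathbb R^4\oplus\operatorname{span}\{a,b\}$ and its orthogonal complement are invariant under $C$, and $C$ has norm at most $\rho$ on each. Hence $A$ is well defined and $A^\top A$ has condition number at most $\kappa$. Denote the cone $A\mathbb R^m_+$ by $K(U,a,b)$.

We say that a signature matrix $S$ of order $m-4$ *transmits $\chi\in\{\pm1\}$ in $n$ steps* if the vectors
$$a_1=a,\qquad b_j=Sa_j\quad(1\le j\le n),\qquad a_{j+1}=Ub_j\quad(1\le j<n)$$
are orthonormal and $b_n=\chi b$.

Given a scheme, a matrix $S$ and a set $T\subset\{1,2,3,4\}$, let $p_T$ be the polynomial (4) for $\Sigma=\Sigma^T\oplus S$. Here $\Sigma^T$ is the signature matrix of order four whose entries equal $1$ exactly on $T$. Put
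$$\varphi_S(\zeta)=\log\frac{p_{\{1,2\}}(\zeta)\,p_\emptyset(\zeta)}{p_{\{1\}}(\zeta)\,p_{\{2\}}(\zeta)},\qquad\varphi_S(0)=0.$$
Let $\varphi_S^{<k}$ be the sum of the Taylor coefficients of $\varphi_S$ at $0$ of orders less than $k$.

**Lemma 3.** *There are constants $n_0,\gamma\ge1$ and real numbers $\ell_n,\delta_n$, depending only on $\kappa$ and the fixed matrix $Q_0$, with the following property. Suppose that a sweep scheme projects onto $K(U,a,b)$ with factor $r\le\rho$, and that $S$ transmits $\chi$ in $n\ge n_0$ steps. Then $|\delta_n|\ge\rho^n/\gamma$ and*
$$\big|\varphi_S^{<k}-\ell_n-\chi\delta_n\big|\le\gamma k^\gamma r^k,\qquad k=1,2,\ldots.\tag{10}$$

**Proof.** We have $Sb_j=a_j$. Also $Ua_{j+1}=b_j$, because $\langle Ua_{j+1},b_j\rangle=1$ and $\|U\|\le1$. Since $Ua_1=Ub_n=0$, it follows that
$$S(I+\rho US)^{-1}a_1=\sum_{j=1}^n(-\rho)^{j-1}b_j,\qquad S(I+\rho US)^{-1}b_n=\sum_{j=1}^n(-\rho)^{n-j}a_j.$$
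Consequently $C_0-V^\top S(I+\rho US)^{-1}V=C_{\chi\theta_n}$, where $\theta_n=(-1)^n\rho^{n+1}/4$. Taking a Schur complement and using (1), we get
$$\det(I+C\Sigma)=\det(I+\rho US)\,\det(I-C_{\chi\theta_n})\,\det(Q_{\chi\theta_n})_T.\tag{11}$$

For $|T|\in\{2,3\}$, put $X_T=p_T\,p_\emptyset^{|T|-1}/\prod_{i\in T}p_{\{i\}}$. By Lemma 1, these functions are holomorphic and zero-free in $|\zeta|<1/r$, and positive on $[0,1]$. The constants in item 2 of that lemma cancel, so (11) gives $X(1)=\mu(Q_{\chi\theta_n})$. In particular,
$$\varphi_S(1)=\ell(\chi\theta_n)=\ell_n+\chi\delta_n,$$
where $\ell_n=(\ell(\theta_n)+\ell(-\theta_n))/2$ and $\delta_n=(\ell(\theta_n)-\ell(-\theta_n))/2$. The lower bound on $|\delta_n|$ for large $n$ follows from (8).

The block matrix in (4) for $T$ is obtained from the one for $\emptyset$ by replacing the columns $d+i$, $i\in T$, with columns that do not depend on $T$. Multiplying by the inverse of the matrix for $\emptyset$ shows that $p_T/p_\emptyset=\det W(\zeta)_T$ for a single $4\times4$ matrix $W(\zeta)$. Thus $X(\zeta)=\mu(W(\zeta))$, and $\Phi(X(\zeta))=0$ for the polynomial of Lemma 2.

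For large $n$, the point $X(1)$ lies in the neighbourhood of $\mu(Q_0)$ given by Theorem 2. Apply that theorem to
$$f(\xi)=\log X\Big(\frac{\xi+r}{r(1+r\xi)}\Big),\qquad\xi\in\mathbb D.$$
A point with $|\zeta|=t/r$, $t<1$, corresponds to a point $\xi$ with $1-|\xi|\ge(1-t)(1-\rho)/2$. Hence
$$|\varphi_S(\zeta)-\varphi_S(1)|\le\gamma_1(1-t)^{-\gamma_1},$$
where $\gamma_1$ depends only on $\kappa$ and $Q_0$. For $j\ge1$, Cauchy's estimate with $t=j/(j+1)$ bounds the $j$th Taylor coefficient by $e\gamma_1(j+1)^{\gamma_1}r^j$. Summing over $j\ge k$ and using $r\le\rho$ gives (10). $\square$

### 4.2. Lower bound for Picard schemes

**Theorem 3.** *For every $\kappa>1$ there is a constant $c_\kappa$ with the following property. For every $m\ge2$ there is a nonsingular $A\in\mathbb R^{m\times m}$, with $A^\top A$ of condition number at most $\kappa$, such that every Picard scheme that projects onto $A\mathbb R^m_+$ has factor*
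$$r\ \ge\ \frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big(1-c_\kappa\frac{\log m}m\Big).$$

**Proof.** Let $n=\lfloor(m-4)/2\rfloor$. Enlarging $c_\kappa$ makes the statement trivial for bounded $m$, so assume $n\ge n_0$. In $\mathbb R^{m-4}$ put
$$\hat a_j=\frac{e_{2j-1}+e_{2j}}{\sqrt2},\qquad\hat b_j=\frac{e_{2j-1}-e_{2j}}{\sqrt2},\qquad U_n=\sum_{j=1}^{n-1}\big(\hat b_j\hat a_{j+1}^\top+\hat a_{j+1}\hat b_j^\top\big).\tag{12}$$
Take $K=K(U_n,\hat a_1,\hat b_n)$.

For $s\in\{\pm1\}^n$, let $S(s)=\operatorname{diag}(s_1,-s_1,\dots,s_n,-s_n)$, with a last entry $1$ if $m$ is odd. Since $S(s)\hat a_j=s_j\hat b_j$, this matrix transmits $\chi(s)=s_1\cdots s_n$ in $n$ steps.

Consider a Picard scheme with factor $r\le\rho$, as otherwise there is nothing to prove. The $j$th Taylor coefficient of $\log p_\sigma$ is $-\operatorname{tr}\big((M+N\Sigma E)^j\big)/j$, a polynomial of degree at most $j$ in $\sigma$. Thus $\varphi_{S(s)}^{<n}-\ell_n$ has degree less than $n$ in $s$. Its product with $\chi(s)$ therefore has mean zero over $\{\pm1\}^n$.

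Multiply the expression inside (10), with $k=n$, by $\chi(s)$ and take the mean. This gives
$$\rho^n/\gamma\le|\delta_n|\le\gamma n^\gamma r^n.$$
Hence $r\ge\rho(\gamma^2n^\gamma)^{-1/n}\ge\rho(1-c_\kappa\log m/m)$. $\square$

### 4.3. Lower bound for sweep schemes

A single sweep can multiply all the signs together, so the degree argument no longer applies. We replace degree by rank, and build the cone so that the argument works for every ordering of the sweep.

**Theorem 4.** *For every $\kappa>1$ there are $m$ and a nonsingular $A\in\mathbb R^{m\times m}$, with $A^\top A$ of condition number at most $\kappa$, such that every sweep scheme that projects onto $A\mathbb R^m_+$ has factor*
$$r\ge\rho^{100}\ge1-200/\sqrt\kappa.$$

**Proof.** When $w$ is a power of two, we index the coordinates of $\mathbb R^w$ by $\mathbb F_2^{\log_2w}$. The Walsh vectors $h_\alpha=w^{-1/2}((-1)^{\alpha\cdot x})_x$ form an orthonormal basis. The signature matrix $D_\alpha=\operatorname{diag}((-1)^{\alpha\cdot x})$ maps $h_\beta$ to $h_{\alpha+\beta}$. Let $F$ be the symmetric orthogonal matrix that exchanges $e_\alpha$ and $h_\alpha$.

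*Step 1: transmitting an inner product.* Let $n$ be a large power of two, $w=n^{10}$ and $q=8nw$. On $\mathbb R^q=\mathbb R^{8n}\otimes\mathbb R^w$, with the notation of (12), take
$$U'=U_{4n}\otimes F,\qquad a'=\hat a_1\otimes h_0,\qquad b'=\hat b_{4n}\otimes e_0.$$
For $n$-tuples $\alpha,\beta$ of indices, let $S'$ be the direct sum of the $4n$ blocks $\operatorname{diag}(1,-1)\otimes D$, where $D$ runs through
$$D_{\alpha_1},D_{\beta_1},D_{\alpha_1},D_{\beta_1},\ \dots,\ D_{\alpha_n},D_{\beta_n},D_{\alpha_n},D_{\beta_n}.$$
We have $D_{\beta_i}FD_{\alpha_i}FD_{\beta_i}FD_{\alpha_i}h_0=(-1)^{\alpha_i\cdot\beta_i}e_0$ and $Fe_0=h_0$. Hence $S'$ transmits
$$\chi(\alpha,\beta)=(-1)^{\sum_i\alpha_i\cdot\beta_i}$$
in $4n$ steps. Half of the diagonal entries of $S'$ depend only on $\alpha$, and the other half only on $\beta$.

*Step 2: allowing any placement of the signs.* Consider $\mathbb R^q\oplus(\mathbb R^{2q})^{2q}$. Index the $2q$ blocks of the second summand by $\mathbb F_2^{\log_2 (2q)}$, and list these indices as $i_1,\dots,i_q,j_1,\dots,j_q$. Let $(h_{i,x})_x$ be the Walsh basis of block $i$. Define $U$ as follows:

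- on the span of the $h_{i_l,0}$, identified with $\mathbb R^q$, it acts as $U'$;
- it exchanges $h_{j_l,0}$ with the unit vector $e_l$ of the first summand;
- it exchanges $h_{i,x}$ with $h_{i+x,x}$ for $x\ne0$.

Then $U$ is symmetric and $\|U\|\le1$. Let $a,b$ be the copies of $a',b'$ in the span of the $h_{i_l,0}$, and take $K=K(U,a,b)$. Its dimension is $m=4+q+4q^2\le320\,n^{22}$.

Let $\pi$ be any permutation of $\{1,\dots,q\}$, and write $S'=\operatorname{diag}(s_1,\dots,s_q)$. For each $l$, put $i=i_l$, $j=j_{\pi(l)}$ and $x=i+j$. Let $S$ have the entry $s_l$ at coordinate $\pi(l)$ of the first summand, and let it equal $D_x$ on blocks $i$ and $j$. Then
$$h_{i,0}\xrightarrow{S}h_{i,x}\xrightarrow{U}h_{j,x}\xrightarrow{S}h_{j,0}\xrightarrow{U}e_{\pi(l)}\xrightarrow{S}s_le_{\pi(l)},$$
and four further arrows retrace this path to $s_lh_{i,0}$.

As $l$ varies, the first five vectors of the path define five isometric embeddings of $\mathbb R^q$ with mutually orthogonal ranges. A step $v\mapsto S'v$ is replaced by five steps, which pass through the five images of $v$ and the five images of $S'v$. Orthonormality is therefore preserved, and $S$ transmits $\chi(\alpha,\beta)$ in $20n$ steps. The cone does not depend on $\pi$.

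*Step 3: a rank bound.* Consider a sweep scheme with factor $r\le\rho$, and order the indices so that $H$ is strictly lower triangular. Cut this ordering into an initial and a final segment, each containing $q/2$ coordinates of the first summand. Choose $\pi$ to place the entries depending on $\alpha$ in the initial segment. For each fixed $T$ we then have $\Sigma=\Sigma_1(\alpha)\oplus\Sigma_2(\beta)$.

Put $G(\zeta)=H+\zeta E(I-\zeta M)^{-1}N$, partitioned according to the cut, so that $G_{12}(0)=0$. Near $\zeta=0$, Schur complements in (4) give
$$p_\sigma=\det(I-\zeta M)\det(I-G_{11}\Sigma_1)\det(I-G_{22}\Sigma_2)\det(I-Y_1Y_2),$$
where
$$Y_1=G_{21}\Sigma_1(I-G_{11}\Sigma_1)^{-1}G_{12},\qquad Y_2=\Sigma_2(I-G_{22}\Sigma_2)^{-1}.$$
Each of the four factors equals $1$ at $\zeta=0$. The matrix $Y_1$ does not depend on $\beta$ and vanishes at $\zeta=0$, while $Y_2$ does not depend on $\alpha$.

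Expand $\log\det(I-Y_1Y_2)=-\sum_j\operatorname{tr}\big((Y_1Y_2)^j\big)/j$. Modulo $\zeta^k$, the function $\log p_\sigma$ is then a sum of at most $2+\sum_{1\le j<k}m^{2j}\le2m^{2k-2}$ products $g_1(\alpha,\zeta)g_2(\beta,\zeta)$. For one such product, the sum of the coefficients of orders less than $k$ has rank at most $k$ as a matrix in $(\alpha,\beta)$. Hence the matrix $\big(\varphi_S^{<k}-\ell_{20n}\big)_{\alpha,\beta}$, of order $w^n$, has rank at most
$$8km^{2k-2}+1\le km^{2k}.$$

*Step 4: conclusion.* Take $k=\lfloor2n/9\rfloor$. For large $n$,
$$km^{2k}\le n^{(88/9+o(1))n}\le w^n/2.$$
All singular values of the Hadamard matrix $(\chi(\alpha,\beta))$ equal $w^{n/2}$. By the Eckart–Young theorem, a matrix of rank at most $w^n/2$ has Frobenius distance at least $|\delta_{20n}|w^n/\sqrt2$ from $\delta_{20n}\chi$. It therefore differs from $\delta_{20n}\chi$ by at least $|\delta_{20n}|/2$ in some entry. By Lemma 3,
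$$\rho^{20n}\le2\gamma^2k^\gamma r^k.$$
Thus $r\ge(1-o(1))\rho^{90}$ as $n\to\infty$, uniformly over all schemes. For $n$ large enough this gives $r\ge\rho^{100}$. Finally, $1-\rho^{100}\le100(1-\rho)\le200/\sqrt\kappa$. $\square$

## 5. Comparison with Picard's method

### 5.1. Worst-case comparison

By Theorem 1, the scaled iteration (2) gives $r(K)\le\rho$ whenever $A^\top A$ has condition number at most $\kappa$. Together with Theorem 3, this determines the worst case of Problem 1 in high dimension:
$$\lim_{m\to\infty}\ \sup\big\{r(A\mathbb R^m_+):\operatorname{cond}(A^\top A)\le\kappa\big\}=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$
Iteration (2) attains this value globally and with no extra memory. Theorem 4 shows that sweep schemes can improve the worst-case value of $\log(1/r)$ by at most an absolute constant factor.

### 5.2. Example: the monotone nonnegative cone

The dual of the cone $\{x:x^1\ge\dots\ge x^m\ge0\}$ has a generator matrix for which $Q$ is tridiagonal, with condition number of order $m^2$ [1, Section 5.1.1]. One might expect it to be a hard instance of Problem 1. The next theorem shows that it is not, so a lower bound independent of the memory needs special cones.

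**Theorem 5.** *If $A^\top A$ is tridiagonal, then $r(K)=r(K^*)=0$, where $K^*$ is the dual of $K=A\mathbb R^m_+$. In particular, for every $r\in(0,1)$, some Picard scheme projects onto the monotone nonnegative cone with factor $r$, in the local sense of Definition 1.*

**Proof.** Moreau's decomposition gives $P_{K^*}(z)=z+P_K(-z)$, and $z$ is nondegenerate for $K^*=(A^\top)^{-1}\mathbb R^m_+$ exactly when $-z$ is nondegenerate for $K$. So it suffices to treat $K$.

Normalize the generators so that $Q$ has unit diagonal. We may assume that all $q_i=Q_{i+1,i}$ are nonzero, since otherwise the equation of Theorem 1 splits into independent equations of the same kind.

For a positive integer $l$ and $i\le j$, put
$$\theta_{ij}=1-(\det Q_{[i,j]})^{1/l},\qquad\Delta_{ij}(\zeta)=(1-\theta_{ij}\zeta^m)^l,\qquad\Delta_{j+1,j}=1.$$
We construct an upper Hessenberg matrix $W(\zeta)$ with unit diagonal, subdiagonal entries $q_i\zeta$, and $\det W_{[i,j]}=\Delta_{ij}$. Expansion along the first row gives
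$$\det W_{[i,j]}=\sum_{k=i}^jZ_{ik}\det W_{[k+1,j]},\qquad Z_{ik}=(-\zeta)^{k-i}q_i\cdots q_{k-1}w_{ik},$$
with $Z_{ii}=1$. Hence the entries above the diagonal are determined recursively by
$$Z_{ij}=\Delta_{ij}-\Delta_{i+1,j}-\sum_{i<k<j}Z_{ik}\Delta_{k+1,j},\qquad i<j.$$
By induction, each of these polynomials is divisible by $\zeta^m$. Since $j-i<m$, the entry $w_{ij}$ is a real polynomial that vanishes at $0$. The entries of $Q$ satisfy the same recursion at $\zeta=1$, so $W(1)=Q$.

Write $W(\zeta)=I+\sum_{j=1}^\nu W_j\zeta^j$, and consider the iteration
$$x_{k+1}=A^\top z-\sum_{j=1}^\nu W_j\,x_{k+1-j}^+.$$
This is a Picard scheme with state $(x_k,x_{k-1}^+,\dots,x_{k-\nu}^+)$ and output $Ax_{k-1}^+$. Since $W(1)=Q$, the state $(u,u^+,\dots,u^+)$ is a fixed point.

If $z$ is nondegenerate, the iteration is affine near this fixed point. Its nonzero eigenvalues $\lambda$ satisfy $\det W(1/\lambda)_T=0$, where $T=\{i:u^i>0\}$. Because $W$ is Hessenberg, $\det W_T$ is the product of the $\Delta_{ij}$ over the maximal intervals $[i,j]$ of $T$. The spectral radius is therefore at most $\max_{i\le j}|\theta_{ij}|^{1/m}$, which tends to $0$ as $l\to\infty$. $\square$

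**Remark 2.** This iteration is a multistep form of the first Picard method of [1]. The construction uses memory exponential in $m$ for a fixed factor, and we claim neither global convergence nor practical efficiency for it.

## 6. Conclusions

In terms of the condition number, the scaled second Picard method of [1] is optimal in the worst case, up to a relative error $O_\kappa(\log m/m)$, among all stationary iterations that take one vector absolute value per step and are otherwise linear. This holds even against iterations designed for one cone, with unlimited precomputation and any finite memory. Sequential sweeps obey the same $\sqrt\kappa$ barrier. On particular cones, including the monotone nonnegative cone, the local factor can be made arbitrarily small.

The lower bounds do not cover methods whose matrices change with the step or with the iterate, such as the semi-smooth Newton method. Nor do they cover schemes with more than $m$ scalar absolute values per step. We have not tried to optimize the exponent $100$ in Theorem 4, and its best value is open. It would also be interesting to know which factors are attainable on the monotone nonnegative cone when global convergence is required.
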